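# The Sample Complexity of Escaping Saddle Points with Few Policy Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced second-order policy gradient finds an approximate second-order stationary point (SOSP) from $\tilde O(\epsilon^{-3})$ trajectories. We ask how far the exponent 3 can be lowered when the policy has a fixed number $d$ of parameters. With five parameters, the optimal exponent is exactly $(7+\sqrt{249})/10\approx2.278$. It equals 2 if and only if $d\le4$, and it equals 3 if and only if $d\ge12$. The lower bounds hold for every algorithm that observes whole trajectories, even with horizon one and a Gaussian policy. For $6\le d\le11$ we bound the exponent but do not determine it.

## 1 Introduction

In reinforcement learning (RL), an agent improves its behavior by acting in an unknown Markov decision process (MDP). Policy gradient (PG) methods describe the behavior by a vector $\theta\in\mathbb R^d$ and ascend the expected return $J(\theta)$ using sampled trajectories. Since $J$ is not concave, they are compared by the number of trajectories needed to reach a stationary point.

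A small gradient does not rule out a saddle point, so one asks for an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP. Wang et al. (2022) and Maniyar et al. (2024) find one with $\tilde O(\epsilon^{-3.5})$ trajectories. The VR-SCP algorithm of Khorasani et al. (2025) needs $\tilde O(\epsilon^{-3})$.

The evidence that this rate is optimal comes from oracle lower bounds whose dimension grows polynomially in $1/\epsilon$. For a given policy class, however, $d$ stays fixed as $\epsilon\to0$. In supervised learning with bounded smooth losses, uniform convergence then gives a stationary point from $\tilde O(\epsilon^{-2})$ samples. That argument fails in RL, because a trajectory is informative only about policies near the one that produced it. What, then, is the optimal exponent $\alpha_d$ for $d$ parameters?

Our contributions are as follows.

- We prove $\alpha_d\ge\big(3d-8+\sqrt{17d^2-48d+64}\big)/(2d)$ for $4\le d\le12$. The bound equals 3 at $d=12$, so the exponent of VR-SCP is optimal from twelve parameters on.
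- We give algorithms that match this bound for $d=4$ and $d=5$. In particular, $\alpha_5$ is irrational.
- We give an algorithm with exponent below 3 for $d\le11$, so twelve is the exact threshold.

| $d$ | $\le4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|---|
| lower bound | 2 | 2.2779… | 2.47 | 2.62 | 2.73 | 2.82 | 2.89 | 2.95 | 3 |
| upper bound | 2 | 2.2779… | <3 | <3 | <3 | <3 | <3 | <3 | 3 |

Our construction differs from the hidden paths used for noiseless local search. Such a path stands high above its surroundings, so noise barely slows a learner who follows it. We surround the path with nested terraces, each hidden inside the next. Their sizes obey a recursion, which produces the quadratic irrational.

Section 2 gives the model, and Section 3 describes the hard instances and states the results. Section 4 discusses related work and Section 5 concludes. The proofs are in the appendix.

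## 2 Preliminaries

### 2.1 Notations and problem definition

A trajectory $\tau$ of horizon $H$ has return $R(\tau)=\sum_{h<H}\gamma^hr(s_h,a_h)$, and $J(\theta)=\mathbb E_{\tau\sim\pi_\theta}R(\tau)$. A point is an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\sqrt{\rho\epsilon}$. We use the assumptions of Khorasani et al. (2025).

**Assumption 2.1** (Bounded reward). $|r(s,a)|<R_0$ for all $s,a$.

**Assumption 2.2** (Parameterization regularity). For all $s,a$, the map $\theta\mapsto\log\pi_\theta(a|s)$ has gradient bounded by $G$ and Hessian bounded by $L_1$, and its Hessian is $L_2$-Lipschitz.

A learner knows the policy class but not the MDP. It chooses parameters adaptively, observes complete trajectories with their rewards, and outputs a point. Only trajectories are counted.

Let $\alpha_d$ be the infimum of the $\alpha$ with the following property. For all fixed $H,\gamma,R_0,G,L_1,L_2$ and $\rho>0$, every $d$-parameter policy class satisfying Assumption 2.2 has a learner that uses $O(\epsilon^{-\alpha})$ trajectories and finds an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP with probability at least $2/3$ in every MDP satisfying Assumption 2.1. Adding unused parameters shows that $\alpha_d$ is nondecreasing.

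### 2.2 Noisy local search

Our algorithms work on the lattice $\mathbb Z^d$, where $|\cdot|$ denotes the sup norm and points at distance 1 are neighbors. A *peak* of $f$ is a point $u$ with $f(u')\le f(u)+C$ for all neighbors $u'$. The constant tolerance $C$ may depend on the algorithm. A *query of precision* $h\ge1$ returns $f(u)$ with an arbitrary error of at most $h$, and costs $h^{-2}$.

In a *problem of range* $n$, we are given $v$ with $\sup f\le f(v)+n$. We must find a peak $u$ with $f(u)\ge f(v)$, using precisions at most $n$. Greedy ascent with precision 1 gains at least 1 per step and solves the problem at cost $O(n)$. By Lemma A.3, expected cost $O(n^b)$ implies $\alpha_d\le2+b$.

## 3 The Optimal Exponent

### 3.1 Description

Fix $5\le d\le12$ and an integer $m\ge2$, and let $n$ be large. Constants may depend on $d$, $m$ and the order of a derivative. Let $\beta=\beta_d\in(0,1]$ be the positive root of

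$$d\beta^2+(d+8)\beta=4(d-4).\tag{1}$$

**Scales.** Put $\ell_m=n$ and $\ell_{j+1}=\ell_j^{2+\beta/2}$. Define

$$T_j=\ell_j^\beta,\quad V_j=T_j\ell_{j+1}^2,\quad k_j=\frac{T_j}{T_{j-1}},\quad s_j=\frac{\ell_j}{k_j},\quad w_j=s_jk_j^{1/(d-1)},\quad e_j=V_j^{1/(d-1)}.$$

Equation (1) says that $s_j^d=V_{j-1}^2$. Since $V_j=(k_jV_{j-1})^2$, we also have $\ell_jw_j^{d-1}=V_j$. Comparing exponents gives

$$\max(\ell_{j-1},e_{j-1})\le s_j\le w_j\le\min(\ell_j,e_j),\qquad T_j\max(\ell_j,e_j)^2\le w_j^{d-2}.\tag{2}$$

The last inequality reads $\beta+2\max(1,\frac{4+2\beta}{d-1})\le(3+2\beta)\frac{d-2}{d-1}$. It holds for $d=5$ because $\beta_5<1/2$, and for $d\ge6$ because $\beta\le1$.

Let $\phi$ be the smooth step that is $0$ for $u\le0$, is $1$ for $u\ge1$, and equals $e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ in between. It satisfies $\phi'\ge2\phi$ wherever $\phi\le3/4$. Put $\kappa(u)=\int_{-\infty}^u\phi$ and $\Lambda=\log^2n$. Transitions below follow rescaled copies of $\phi$.

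**Rooms.** Write $z=(t,x)\in\mathbb R\times\mathbb R^{d-1}$ and call $t$ time. We build a random path $X(t)$ from nested *rooms*. A room $A$ has a start time $t_A$ and a center $c_A=X(t_A)$. A room of level 0 is a single instant. A room of level $j\ge1$ has a *floor*

$$\psi_A(t,x)=\phi\Big(\frac{b(t)-\|\xi\|}{\Lambda}\Big)\Big[1-\phi_1(t)\,\phi\Big(\frac{|\xi_1|-3}{\Lambda}\Big)\Big]\big[1-\phi_2(t)\big],\qquad \xi=x-c_A,$$

where $b,\phi_1,\phi_2$ vanish before $t_A$. Each increase of $b$ takes time proportional to its size, with $b'\le1$.

Let $\sigma_j=C_js_j$. The constant $C_j\ge1$ is so large that a room of level $j-1$ lasts at most $\sigma_j$ and keeps its path and floor within distance $\sigma_j$ of its center. A room of level $j$ has five stages. All random choices are independent, and $X$ rests unless stated otherwise.

1. *Opening.* The radius $b$ grows to $dw_j+2\sigma_j$.
2. *Body.* There are $2\lceil k_j\rceil$ slots of length $3\sigma_j$, each holding one child room of level $j-1$. Child $i$ has center $c_A+\mathrm{fold}(Z_1+\dots+Z_i)$. Here the $Z_i$ are uniform on $[-s_j,s_j]^{d-1}$, and fold reflects each coordinate into $[-w_j,w_j]$. In the first third of the slot, $X$ moves straight to this center. The child starts after a further delay that is uniform on $[0,\sigma_j]$.
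3. *Thinning.* In time $w_j$, the coordinate $X_1$ returns to that of $c_A$. Then $\phi_1$ rises to 1 in time $\Lambda$, leaving a thin sheet of floor. Then $b$ grows by $de_j$.
4. *Exit.* In time $e_j$, the other coordinates of $X$ move by a uniform vector in $[0,e_j]^{d-2}$. Then, as a local time $u$ runs through $[0,e_j+1]$, $X_1$ increases by $\kappa(u-u^*)-\kappa(u-e_j)$, where $u^*$ is uniform on $[0,e_j]$.
5. *Closing.* $\phi_2$ rises to 1 in time $\Lambda$.

The room has duration and width $O(\ell_j+e_j)$, so by (2) the constants $C_j$ exist. All derivatives of $X$ are bounded. The support of $\psi_A$ has volume $\tilde O(V_j)$. The choices in stage 4 alone give the final position of $X$ a density of at most $1/V_j$.

The *root* has level $m$, start time 0, center 0 and no floor. We set $X=0$ until time $dw_m+2\sigma_m+1$ and then run the root's body, which ends at a time $t_*$. After that, $X$ is constant.

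**The landscape.** Put $D_A(t)=3+2(t-t_A)$ and $D_*=4+\kappa(t+\|x\|)+\kappa(t-\|x\|)$. Note that $D_*=D_{\rm root}$ when $t\ge\|x\|+1$. Let $A^+$ be the parent of $A$, and let $r=\|x-X(t)\|$. Define

$$F=t-\omega D,\qquad D=D_*\prod_A\Big(\frac{D_A}{D_{A^+}}\Big)^{\psi_A},\qquad \omega=1-\phi(2-r)\,\phi(t_*+1-t).\tag{3}$$

The product is over rooms of levels $1,\dots,m-1$, and a factor is 1 where $\psi_A=0$. We call $\{r\le2\}$ the *tube*. The function $F$ rises along the path, while every floor rises backward in time, toward the entrance of its room.

### 3.2 Complexity analysis

**Lemma 3.1.** $F$ is smooth, and $F-t$ and its derivatives are $O(D)$. Moreover, $\|\nabla F\|\ge c>0$ at all points farther than 3 from $z_*=(t_*,X(t_*))$.

Let $U$ denote all the random choices. Independently, choose a level-0 room $Y$ by descending from the root, each time to a uniform child among the first $\lceil k_j\rceil$. Obtain $U'$ from $U$ by redrawing every choice that acts after $Y$. Let $F'$ be the landscape of $U'$.

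**Lemma 3.2.** There is a function $\Theta\ge0$ such that, for every $z$ and every multi-index $\alpha$,

$$|\partial^\alpha(F-F')(z)|^2=O\big(\Theta(U,Y,z)+\Theta(U',Y,z)\big),\qquad \mathbb E[\Theta(U',Y,z)\mid U]=\tilde O(\ell_1^3/T_m).$$

**Theorem 3.3.** Let $H=1$, and let the policy play $a=\theta+\xi\in\mathbb R^d$, where the coordinates of $\xi$ are independent standard Gaussian or independent standard logistic variables. Set $\beta_d=0$ for $d\le4$ and $\beta_d=1$ for $d\ge12$. Fix $\eta,\rho>0$ and let $\epsilon$ be small enough. A learner that finds an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP with probability $2/3$ in every MDP with rewards $\pm1$ needs at least $\epsilon^{-2-\beta_d+\eta}$ trajectories.

The logistic policy satisfies Assumption 2.2 with $G=\sqrt d$ and $L_1=L_2=1$. Hence $\alpha_d\ge2+\beta_d$.

**Theorem 3.4.** We have (a) $\alpha_4\le2$, (b) $\alpha_5\le2+\beta_5$, and (c) $\alpha_{11}<3$.

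**Proof sketch.** A child of a level-$j$ room stands at height $O(\ell_j)$ above its parent's floor, so one probe costs about $\ell_j^{-2}$. Finding the child's exit takes $V_{j-1}$ probes. Guessing where the next child lies takes $s_j^d/V_{j-1}=V_{j-1}$ probes. Either shortcut costs $T_{j-1}$, the same as passing through the child. An adversary argument turns this into a bound for all learners.

The algorithms exploit both shortcuts: large superlevel sets can be hit by sampling, and small ones can be explored. For $d=11$, we show that if sampling fails at every scale, the superlevel sets must grow faster than the lattice allows.

**Corollary 3.5.** $\alpha_d=2$ if and only if $d\le4$, and $\alpha_d=3$ if and only if $d\ge12$. Moreover, $\alpha_5=(7+\sqrt{249})/10$.

**Remark 3.6.** One can play the coordinates of $a$ over $H=d$ steps and store them in the state. Theorem 3.3 therefore also covers the scalar policy $\mathcal N(\theta^T\mu(s),1)$ that Khorasani et al. (2025) give as an example.

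## 4 Related Work

Arjevani et al. (2020, 2023) proved $\Omega(\epsilon^{-3})$ lower bounds for stochastic derivative oracles. Chen et al. (2026) obtained nearly matching bounds for SOSPs when samples can be reused. All of these use dimension polynomial in $1/\epsilon$. Paczolay et al. (2026) carried the first-order bound to a model of policy optimization that hides states and actions, and they note that it does not apply directly when trajectories are observed. Cesani et al. (2026) give a two-point lower bound for the optimality gap, which is a different criterion. Theorem 3.3 holds with observed trajectories, a known policy and constant dimension.

For exact oracles, stationary points in fixed dimension were studied by Vavasis (1993), Bubeck and Mikulincer (2020), Hollender and Zampetakis (2023), and recently in arXiv:2612.42959. The last paper asks in which dimensions gradient descent is optimal. In these works every query has the same cost, whereas in our setting the learner trades precision against cost.

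We use several earlier ideas. Lemma A.1 is a noisy form of the relational adversary of Aaronson (2006), and redrawing the tail of a path follows his construction. The time coordinate follows Zhang (2009). Sampling before climbing is due to Aldous (1983), and searching on separators to Llewellyn et al. (1989). Periodic extension and distance penalties appear in Hollender and Zampetakis (2023). Our additions are the nested rooms and the algorithms that combine several precisions.

## 5 Conclusion

The exponent of VR-SCP can be improved exactly when the policy has at most eleven parameters. It drops to 2 exactly when there are at most four, and to $(7+\sqrt{249})/10$ when there are five. The exact exponents for $6\le d\le11$ remain open, and the saving we prove there is very small. Our algorithms are designed to settle sample complexity, and their constants are too large for practical use.

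## References

- S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
- *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.* arXiv:2612.42959.
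- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- S. Khorasani, S. Salehkaleybar, N. Kiyavash, N. He, M. Grossglauser. Efficiently escaping saddle points for policy optimization. *UAI*, 2025. arXiv:2311.08914.
- D. Llewellyn, C. Tovey, M. Trick. Local optimization on graphs. *Discrete Appl. Math.*, 1989.
- M. Maniyar, L. A. Prashanth, A. Mondal, S. Bhatnagar. A cubic-regularized policy Newton algorithm for reinforcement learning. *AISTATS*, 2024.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- P. Wang, H. Wang, N. Zheng. Stochastic cubic-regularized policy gradient method. *Knowledge-Based Systems*, 2022.
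- S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.

## A Auxiliary Lemmas

**Lemma A.1.** Suppose $(U,U',Y)$ and $(U',U,Y)$ have the same law. Each instance $U$ determines coin biases $q_U(a)\in[\frac14,\frac34]$ and a set of correct answers. Assume that, for every $a$,

$$(q_U(a)-q_{U'}(a))^2\le\Theta(U,Y,a)+\Theta(U',Y,a),\qquad\mathbb E[\Theta(U',Y,a)\mid U]\le\vartheta,$$

where $\Theta\ge0$. Let $\delta$ be the probability that $U$ and $U'$ share a correct answer. Then a learner that tosses $N$ adaptively chosen coins is correct with probability at most $(1+\delta+\sqrt{6N\vartheta})/2$.

*Proof.* Fix the learner's randomness. Let $p,p'$ be the probabilities of a transcript under $U,U'$. Put $\mathcal A=\sum2pp'/(p+p')$, summed over transcripts of a given length. Initially $\mathcal A=1$.

Suppose a transcript is extended by a toss at $a$. Put $\mu=p/(p+p')$ and $\bar q=\mu q_U(a)+(1-\mu)q_{U'}(a)$. The transcript's contribution to $\mathcal A$ falls by

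$$\frac{2(p+p')\mu^2(1-\mu)^2}{\bar q(1-\bar q)}(q_U(a)-q_{U'}(a))^2\le3p'\,\Theta(U,Y,a)+3p\,\Theta(U',Y,a),$$

because the fraction is at most $3\min(p,p')$. The point $a$ depends only on the transcript, so $\mathbb E\mathcal A$ falls by at most $6\vartheta$ per toss.

By Cauchy–Schwarz, $1-\mathcal A=\sum\frac{(p-p')^2}{2(p+p')}\ge\mathrm{TV}(p,p')^2$. If the answer sets are disjoint, the two success probabilities sum to at most $1+\mathrm{TV}(p,p')$. Averaging proves the claim. ∎

To *sample a point at rate* $p$ means to draw it a Poisson$(p)$ number of times, independently of other points.

**Lemma A.2.** Suppose points are sampled in sequence, at rates that may depend on the past. The total rate spent before the first successful draw exceeds $y$ with probability at most $e^{-y}$.

*Proof.* The process $e^{\text{total rate}}\,\mathbf 1\{\text{no draw yet}\}$ is a martingale with mean 1. Apply the maximal inequality. ∎

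**Lemma A.3.** If a peak of any $f:\mathbb Z^d\to[0,n)$ can be found at expected cost $O(n^b)$, then $\alpha_d\le2+b$.

*Proof.* Put $f(v)=\epsilon^{-1}(HR_0+\max_{v+[0,1]^d}J)$, so that $n=O(1/\epsilon)$. Draw trajectories from $\pi_v$, and let $\hat J(\theta)$ be the average of

$$R(\tau)\prod_h\frac{\pi_\theta(a_h|s_h)}{\pi_v(a_h|s_h)}.$$

On $|\theta-v|\le3$, this expression and its first two derivatives are bounded and Lipschitz. By Hoeffding's inequality on a net, $O((\epsilon h)^{-2}\log(1/\epsilon))$ trajectories make $\hat J$ accurate to $\epsilon h$ in the $C^2$ norm there. The failure probability can be made any fixed power of $\epsilon$. This implements a query of precision $h$. Markov's inequality and a union bound give a peak $v$ with probability $0.9$ from $\tilde O(\epsilon^{-2-b})$ trajectories.

Now form $\hat J$ at $v$ with $h=1$, and let $\hat\theta$ maximize it on $v+[0,1]^d$. Then $\hat J\le\hat J(\hat\theta)+(C+2)\epsilon$ on the unit ball around $\hat\theta$. Hence $\hat J(\theta)-(C+3)\epsilon\|\theta-\hat\theta\|^2$ has an interior maximizer in that ball. At this point $\|\nabla J\|$ and $\lambda_{\max}(\nabla^2J)$ are at most $(2C+7)\epsilon$. Rescale $\epsilon$. ∎

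## B Lower Bound Analysis

### B.1 Proof of Lemma 3.1

The rooms alive at a given time form a chain. The floor and the tube of each lie where its parent's floor equals 1, or, for a child of the root, where $D_*=D_{\rm root}$. So locally $D$ is either $D_*$ or $D_{A^+}^{1-\psi_A}D_A^{\psi_A}$ for a single room $A$.

The norms in the definitions are nonsmooth only where they have no effect or where $\omega$ vanishes. On $\{r\ge1\}$, derivatives of $\psi_A$ are $O(1/\Lambda)$, while $0\le\log(D_{A^+}/D_A)=O(\log n)$. Thus derivatives of $\log D$ are bounded there, and $\|\nabla_xD\|\le D$. This proves the first assertion.

For the gradient, if $t\le0$ and $r\ge1$, then $D_t=D_r$, so $F_t-F_r\ge1$. If $r\le1$ and $t\le t_*$, then $F=t$. Assume from now on that $t\ge0$.

With $\psi_A$ held fixed, the $t$-derivative of $D_{A^+}^{1-\psi_A}D_A^{\psi_A}$ is at least 2, since a geometric mean is at least the harmonic mean. Let $\nu$ be the unit vector in $x$ pointing away from $c_A$, or away from 0 when $D=D_*$. Since $b'\le1$, the floor $\psi_A$ is nonincreasing in the direction $(1,\nu)$. Together with direct differentiation of $D_*$, this gives

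$$D_t+\nu\cdot\nabla_xD\ge2\qquad(r\ge1).\tag{4}$$

This settles the region $r\ge2$, where $\omega=1$. It also applies when $t\ge t_*+1$, where $F=t-D_*$.

It remains to treat $1<r<2$ and $t\le t_*$, where $\omega=\phi(r-1)$. The derivative of $F$ in the direction $(1,\dot X)$ is

$$1-\omega(D_t+\dot X\cdot\nabla_xD).\tag{5}$$

If $\omega\le3/4$, then (5) is at least $1-C\omega D$, while $\|\nabla_xF\|\ge2\omega D-\omega D=\omega D$. One of these is bounded below by a constant.

If $\omega>3/4$, let $A$ be the lowest room alive. If $A$ has not yet begun its body, then $X=c_A$, and (4) gives $F_t+\nu\cdot\nabla_xF\le-1/2$. Otherwise the first factor of $\psi_A$ equals 1 in the tube. Once $\phi_1>0$, we have $\dot X_1\ge0$ and $\xi_1\ge-2$ there. So $\psi_A$ is nonincreasing in the direction $(1,\dot X)$, and (5) is at most $-1/2$. The same bound holds for the root, where $D=D_{\rm root}$. ∎

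### B.2 Proof of Lemma 3.2

Fix $U$ and $z=(t,x)$. The landscapes agree up to the time of $Y$ and after $t_*+1$, and we put $\Theta=0$ there. Otherwise let $A$ be the lowest ancestor of $Y$ alive at time $t$, counting the root as alive until $t_*+1$. Let $j$ be its level.

The floors of $A$ and of its ancestors are the same under $U$ and $U'$. For each $j$, the only candidate for $A$ is determined by $U$ and $t$. A given room of level $i$ contains $Y$ with probability at most $T_i/T_m$.

**Case 1: $t$ lies in slot $i'$ of $A$, and $Y$ lies in child $i\le i'$.** Let $S(U)$ be the union of the tube and the support of the floor of child $i'$. Outside $S(U)\cup S(U')$, all derivatives of $F$ and $F'$ agree at $z$. Inside it, both values of $D$ are at most $D_A(t)=O(\ell_j)$. Put $\Theta(U,Y,z)=\ell_j^2\,\mathbf 1\{z\in S(U)\}$.

For $j=1$, this case contributes at most $\ell_1^2T_1/T_m\le\ell_1^3/T_m$. Let $j\ge2$. We claim that

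$$\Pr[z\in S(U')\mid U,Y]=\tilde O\Big(\big[(1+i'-i)^{-2}+k_j^{-1}\big]\big/V_{j-1}\Big).\tag{6}$$

If $i'=i$, that child has ended and $X(t)$ is its final position. Its exit was redrawn, so (6) holds.

If $i'>i$, the event requires $x$ to be within $O(s_j)$ of the center of child $i'-1$. Each coordinate of a sum of $k$ fresh steps has a unimodal density of size $O(1/(s_j\sqrt k))$. After folding, the density is $O(1/(s_j\sqrt k)+1/w_j)$. Since $d-1\ge4$ and $(s_j/w_j)^{d-1}=1/k_j$, this accounts for the bracket in (6).

Now condition on the walk up to child $i'-1$. There are two ways for $z$ to lie in $S(U')$.

- *The floor.* The start time and center of child $i'$ have joint density $O(s_j^{-d})$. Its floor therefore covers $z$ with probability $\tilde O(V_{j-1}/s_j^d)=\tilde O(1/V_{j-1})$.
- *The tube.* During the first half of the move to the new center, $X(t)$ has density $O(1/V_{j-1})$, from the exit of child $i'-1$. Later in the slot it has density $O(s_j^{1-d})=O(1/V_{j-1})$, from $Z_{i'}$.

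This proves (6). The bracket has a bounded sum over $i$, so Case 1 contributes $\tilde O\big(\ell_j^2T_{j-1}/(V_{j-1}T_m)\big)=\tilde O(1/T_m)$.

**Case 2: $t$ comes after the body of $A$.** Now $D$ is the same for both instances, and only the tube differs. Put $\Theta=D(z)^2\,\mathbf 1\{r\le2\}$.

Suppose first that $A$ is the root, or that $\psi_A(z)=1$. If $z$ lies in the tube, then $D(z)=O(\ell_j+e_j)$. At least $k_j\ge(w_j/s_j)^2$ steps of the walk in $A$ were redrawn. So the last $d-2$ coordinates of $X(t)$ have density $O(w_j^{2-d})$. By (2), the contribution is $O(1/T_m)$.

Suppose instead that $\psi_A(z)<1$. Then $z$ can lie in the tube only if $A$ is closing, or if $A$ is in its exit stage and $X_1$ has moved by at least 1. In both situations $X_1$ has slope $-1$ as a function of $u^*$. Hence the event has probability $O(e_j^{1-d})=O(1/V_j)$. On this event $D(z)=O(\ell_{j+1})$, so the contribution is $O\big(\ell_{j+1}^2T_j/(V_jT_m)\big)=O(1/T_m)$.

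Summing over the $m$ levels completes the proof. ∎

### B.3 Proof of Theorem 3.3

Let $5\le d\le12$. Larger $d$ follows by ignoring coordinates.

**A bounded landscape.** Take $M=O(n)$ such that all floors, and the tube for $0\le t\le t_*+1$, lie in $\|z\|<M/4$. Choose a smooth, even, $2M$-periodic function $\varsigma$ with these properties:

- $\varsigma$ and its derivatives are $O(n)$;
- $\varsigma'\le0$ on $[0,1]$ and $\varsigma'\le-1$ on $[1,M-1]$;
- $\varsigma''\ge n$ on $[M-1,M+1]$.

Put $Q(z)=\sum_i\varsigma(z_i)$ and $\chi(z)=\phi(2-4\|z\|/M)$. On $[-M,M]^d$ define $\Phi=(1-\chi)Q+\chi\,(F+Cn)$, where $C$ is such that $F+Cn\ge Q$. Extend $\Phi$ periodically.

On the annulus $M/4\le\|z\|\le M/2$, we have $z\cdot\nabla F\le-\max(|t|,\|x\|)+O(1)$ and $z\cdot\nabla Q\le-\|z\|+O(1)$. The term from $\nabla\chi$ has the same sign, so $\|\nabla\Phi\|\ge c$ there. Beyond the annulus, $\|\nabla Q\|<1$ forces some coordinate to be within 1 of $\pm M$, and then $\lambda_{\max}(\nabla^2\Phi)\ge n$.

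By Lemma 3.1, every point farther than 3 from $z_*+2M\mathbb Z^d$ therefore has $\|\nabla\Phi\|\ge c$ or $\lambda_{\max}(\nabla^2\Phi)\ge n$.

**Removing the policy noise.** Put $\lambda=n^{1/m}$ and $g(\theta)=c_1\Phi(\theta/\lambda)/n$. On polynomials of degree below $3m$, the map $p\mapsto\mathbb E\,p(\cdot+\xi)$ is the identity plus a nilpotent differential operator with constant coefficients. Its inverse is therefore an operator $\Pi=\sum_{|\alpha|<3m}c_\alpha\partial^\alpha$.

Let the mean reward of action $a$ be $\bar r(a)=\Pi g(a)$. For a small constant $c_1$, we have $|\bar r|\le1/2$. The derivatives of $g$ of order at least $3m$ are $O(\lambda^{-3m})=O(n^{-3})$, and $\xi$ has all moments. By Taylor's theorem, $J=\mathbb E\,\bar r(\cdot+\xi)$ is within $O(n^{-3})$ of $g$ in the $C^2$ norm.

Choose $n$ so that $\epsilon=cc_1/(2n\lambda)$. Then $\sqrt{\rho\epsilon}=o(\lambda^{-2})$ for $m\ge4$. Consequently every $(\epsilon,\sqrt{\rho\epsilon})$-SOSP $\theta$ has $\theta/\lambda$ within 3 of $z_*+2M\mathbb Z^d$.

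**The adversary.** Let the reward be $\pm1$ with mean $\bar r(a)$. The policy noise can be counted as part of the learner's randomness, so each trajectory is one coin toss. The point $z_*$ is redrawn in $U'$, so the two instances share an SOSP with probability $o(1)$. By Lemma 3.2, Lemma A.1 applies with $\vartheta=\tilde O(\ell_1^3n^{-2-\beta})$.

Thus $\tilde\Omega(n^{2+\beta}/\ell_1^3)$ trajectories are needed. Since $\ell_1\le n^{2^{1-m}}$, a large $m$ gives the claim.

**Small dimensions.** For $d\le4$, use the two mean rewards $\frac12\cos(a_1\pm C\epsilon)$. They give $J=c\cos(\theta_1\pm C\epsilon)$ with $c>0$. For large $C$, these functions share no $\epsilon$-stationary point. Lemma A.1 applies with $\vartheta=O(\epsilon^2)$.

**Deterministic rewards.** Let the initial state $s$ be uniform on a set of size $N^3$, where $N$ is the number of trajectories in the claimed bound. Include independent uniform variables $y_s\in[-1,1]$ in the instance. Set $r(s,a)=1$ if $y_s\le\bar r(a)$, and $r(s,a)=-1$ otherwise.

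With probability $1-o(1)$, no state repeats, so the observations can be coupled with the coins above. Also with probability $1-o(1)$, the empirical distribution function of the $y_s$ is uniformly within $N^{-1.4}=o(\epsilon)$ of its mean. This changes $J$ by $o(\epsilon)$ in the $C^2$ norm, because the first two derivatives of the policy density are integrable. The location of the SOSPs established above is unaffected. ∎

## C Convergence Analysis

Fix a large integer $m$ and round $n$ up to $K^m$, with $K$ an integer. We write $A\lesssim B$ if $A\le K^CB$ for large $n$, where $C$ does not depend on $m$. Running greedy ascent in parallel caps every cost at $O(n)$, so we may ignore events of probability $O(1/n)$.

We use five operations at a current point $v$.

- *Localize.* Replace $f(u)$ by $f(u)-|u-v|$. This adds 1 to the tolerance.
- *$h$-test.* Queries of precision $h/8$ accept every $u$ with $f(u)\ge f(v)-h/2$ and reject every $u$ with $f(u)<f(v)-h$.
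- *Select from a set $E$ at precision $\eta$.* Move to the point with the best estimate if it beats the estimate at $v$ by $2\eta$. The new value is at least $f(v)$ and at least $\max_Ef-4\eta$.
- *Climb by $\eta$.* Solve the problem for $\min(f,\hat f(v)+\eta+C+1)$, where $\hat f(v)$ has precision 1 and $C$ is the solver's tolerance. This problem has range $\eta+O(1)$. The result gains $\eta$ or is a peak of $f$. We stop if a greedy check confirms a peak.
- *Restrict to $E\ni v$.* If all outside neighbors of $E$ lie below $f(v)$, set $f=-\infty$ off $E$. A solution of the new problem solves the old one.

Let $N(h)$ be the number of points with $f\ge f(v)-h$. These operations never raise $f$ or lower the current value, so subproblems inherit every bound on $N(h)$. Recursions have bounded depth, so tolerances stay constant.

### C.1 Proof of Theorem 3.4(a)

**Lemma C.1.** Consider a problem of range $\ell\ge K^2$ that has $N(h)\le W$ after localization, where $h\ge\ell/(10K)$. Let $p>0$, and let $1\le r\le\ell$ be an integer. The problem reduces to three subproblems of range $\ell/K$, at expected cost

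$$\lesssim\ \frac{p\ell^d}{h^2}+\frac{pWr^{d-1}}{\ell^2}+\frac1{ph^2}+\frac1{pr\ell^2}+\frac{r^d}{\ell^2}+1.\tag{7}$$

*Proof.* Localize, and put $\eta=\ell/(10K)$. Choose a uniform shift $o$ modulo $r$. Call $u$ a *wall point* if $u_i\equiv o_i\pmod r$ for some $i$. The other points form cubic cells, which the walls separate.

Sample the ball of radius $4\ell$ around $v$, at rate $pr$ on walls and rate $p$ elsewhere. For each sampled point that passes the $h$-test, add all wall points within distance $2r$ to a set $E$. Select from $E$ at precision $\eta$. The mean rate of each point is $O(p)$, so this costs the first two terms of (7). Climb by $6\eta$ to a point $v_2$.

Run a breadth-first search from $v_2$. Accept a point if it passes the $(h/2)$-test and, when it is a wall point, then also passes the $\eta$-test.

To bound the cost, let $S$ be the set of points in the ball with $f\ge f(v)-h/2$. Score each point of $S$ by the largest value of $f$ on a wall within distance $2r$. Sampled points of $S$ have score at most $\max_Ef$, whereas accepted wall points have $f>\max_Ef$.

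A visited point that passes the $(h/2)$-test is within $2r$ of $v_2$ or of an accepted wall point. In the second case it lies in $S$ and outscores every sampled point of $S$. By Lemma A.2, applied in order of decreasing score, such points have expected total rate at most 1. In expectation there are at most $1/p$ of them, and at most $1/(pr)$ on walls. This gives the remaining terms of (7).

Restrict to the accepted set, select among its wall points, and climb by $6\eta$. The current value now exceeds all wall values, so we may restrict to the current cell. Select from that cell. What remains has range $4\eta$. ∎

For $d=4$, take $h=\ell$, $r=1$, $W=O(\ell^4)$ and $p=\ell^{-2}$. Then (7) is $\lesssim1$. Recurse, and use greedy ascent once $\ell<K^2$. The total cost is $O(3^mK^C)=O(n^{C/m})$. As $m$ is arbitrary, Lemma A.3 gives $\alpha_4\le2$. ∎

### C.2 Proof of Theorem 3.4(b)

Let $d=5$. Suppose a *base solver* handles every range $\ell$ at expected cost $O(\ell^b)$, where $\beta_5<b\le1$. Greedy ascent is such a solver for $b=1$. We construct a better one. Put

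$$\tau=\frac{2b}{4+b},\quad g=\frac b{4+2b},\quad T=n^\tau,\quad s^5=T^2n^4,\quad W=\frac{sn^2}T=n^{(14-3\tau)/5}.$$

Then $(Tn^2)^g=T$ and $4g\le1$. Since $1/8<\tau\le2/5$, we have $s<n$ and

$$W\le T^6n^2,\qquad n^{10}\le s^{12},\qquad(W/T^2)^{3/4}\le T^2s^2,\qquad Wn^2\le s^7.\tag{8}$$

Put $h_1=n/(10K)$ and $h_2=s/(10K)$. Let $\mathcal C(\ell,V)$ be our cost for range $\ell$ when we know that $N(h_1)\le2W\log n$ and $N(h_2)\le V$.

**Ranges up to $s$.** We claim that $\mathcal C(\ell,V)\lesssim B:=\max(T,V^g)$ for $\ell\le s$. If $\ell^b\le B$, use the base solver. Otherwise apply Lemma C.1 with the first of the following choices that applies.

1. If $\ell^3\ge T^2n^2$, take $h=h_1$, $r=\lceil\ell^3/(Tn)^2\rceil$ and $p=Tn^2/\ell^5$. The first and fourth terms of (7) are $\lesssim T$. The second, third and fifth are largest at $\ell=s$, up to constants. There they are $\lesssim W/(T^5n^2)$, $T$ and $n^{10}/s^{12}$, respectively.
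2. If $\ell^4\ge W/T^2$, take $h=h_1$, $r=1$ and $p=1/(T\ell^2)$. The cost is $\lesssim\ell^3/(Tn^2)+W/(T\ell^4)+T$.
3. Otherwise take $h=h_2$, $r=1$ and $p=1/(B\ell^2)$. The cost is $\lesssim\ell^3/(Bs^2)+V/(B\ell^4)+B$. Here $V\le B^{2+4/b}\le B^2\ell^4$.

By (8), each of these costs is $\lesssim B$. The recursion has $O(3^m)$ calls, which proves the claim.

**Ranges above $s$.** Localize, and put $\eta=\ell/(10K)$. Sample the ball of radius $2\ell$ at rate $p=Tn^2/(s\ell^4)$. Select at precision $\eta$ among the sampled points that pass the $h_1$-test. By (8), this costs

$$\lesssim p\,(\ell^5/n^2+W/\ell^2)\lesssim T\ell/s.$$

Climb by $6\eta$. Every point now counted by $N(\eta)$ is higher than all sampled points. By Lemma A.2, with probability at least $1-n^{-2}$,

$$N(h_2)\le N(\eta)\le V_\ell:=2\,Tn^2(\ell/s)^4\log n.$$

At most $K+1$ further climbs by $\ell/K$ solve the problem. Therefore

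$$\mathcal C(\ell,V)\le K^CT\ell/s+\mathcal C(2\ell/K,V)+(K+1)\,\mathcal C(2\ell/K,V_\ell).$$

We have $V_\ell^g\lesssim T\ell/s$. By induction, $\mathcal C(\ell,V)\le A\,T\ell/s+K^CV^g$ for $\ell\ge s/K$, where each level replaces $A$ by at most $6A+K^{O(1)}$. The depth is $O(m)$, so $A\lesssim1$.

**The top level.** For $\ell=n$, do the same without the $h_1$-test, and use the base solver for the first climb. That climb establishes $N(h_1)\le V_n=2W\log n$, as the other calls require. The total cost is

$$O\big((n/K)^b\big)+K^CTn/s=O\big(n^{b(1-1/m)}+n^{b'+C/m}\big),\qquad b'=\frac{4+7b}{5(4+b)}.$$

The inequality $b'<b$ is equivalent to $5b^2+13b>4$, that is, to $b>\beta_5$. Suppose the infimum $b^*$ of achievable exponents exceeded $\beta_5$. Choosing $m$ large and then $b$ close to $b^*$ would give an exponent below $b^*$. Hence $b^*\le\beta_5$, and Lemma A.3 completes the proof. ∎

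### C.3 Proof of Theorem 3.4(c)

Let $d=11$ and $0\le f<n$. In this subsection $\ell_i=K^i$ and $\varrho_i=100^i\ell_i$.

**The algorithm.** A call of level 0 takes one greedy step, or halts the whole algorithm at a peak. Consider a call of level $i\ge1$ that starts at $v$, with $z=f(v)$. Let $\Omega$ be the ball of radius $10\varrho_i$ around $v$.

To *probe* $u$, query it with precision $h=n$ and halve $h$ repeatedly, down to $\ell_{i-1}$. Discard $u$ as soon as its estimate falls $3h$ below a precision-1 estimate of $z$. Discarded points have $f(u)<z$. The cost of a probe is within a constant factor of the *weight* $(\ell_{i-1}+(z-f(u))_+)^{-2}$.

Let $Z(E)$ be the total weight of a set $E$. To estimate it, probe uniform points of $E$ until the cost reaches $C\ell_{i-1}^{-2}\log n$. By Chernoff's bound, the number of probes determines $Z(E)$ within a constant factor, with high probability.

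The call uses $O(\log n)$ *domains*. One is $\Omega$. The others are indexed by a level $j<i$ with $8i+3\le11j$ and a power of two $\zeta\in[1,n^{12}]$. A *$j$-block* is a ball of radius $11\varrho_j$ that is centered on $\varrho_j\mathbb Z^{11}$ and contained in $\Omega$. The domain $\Omega_{j,\zeta}$ is the union of the $j$-blocks whose estimated weight is at least $\zeta$.

The call proceeds as follows.

1. Sample each nonempty domain $E$ at rate $p=\ell_{i-1}/\hat Z(E)$, where $\hat Z$ is the estimated weight. Probe the sampled points.
2. Among those not discarded, select at precision $\ell_{i-1}$ for the function $g(u)=f(u)-100^{-i}|u-v|$. Call the result $v_1$.
3. Make up to $K$ successive calls of level $i-1$. Before each, return if precision-1 estimates show a gain of at least $\ell_i+2$ since the start.

Every call that returns gains at least $\ell_i$, so one call of level $m$ finds a peak. Estimating all block weights costs $\tilde O(K^{11(i-j)}\ell_{i-1}^{-2})=\tilde O(\ell_{i-1})$, and so does step 1. There are at most $K^{m-i}$ calls of level $i$. The total cost is therefore $\tilde O(n/K)$ plus a constant times the number of level-0 calls.

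We show that this number is below $n/\sqrt K$ with high probability. Lemma A.3 then gives $\alpha_{11}\le3-1/(2m)$.

**Sampling guarantees.** By Lemma A.2 and a union bound, we may assume the following.

- (G1) In each call and domain, at most $O(\log n)/p$ points have larger $g$ than all sampled points.
- (G2) Fix a level, a domain index and an integer $y$. Consider the calls of that level that precede the first one to sample a point with $f\ge y$ from that domain $E$. Over these calls, the sum of $p\,|\{u\in E:f(u)\ge y\}|$ is $O(\log n)$.

**Geometry of a call.** By induction, a call of level $i$ moves at most $13\varrho_i$. If it has children, then $f(v_1)\le z+2\ell_i$ and $g(v_1)\ge z$, so $|v_1-v|\le2\varrho_i$. All its descendants then start within $2.13\varrho_i$ of $v$, at values in $[z,z+3\ell_i]$.

For a call $A$ of level $j$, with starting point $v_A$ and value $z_A$, put

$$\mathcal N(A)=\{u:|u-v_A|\le20\varrho_j,\ |f(u)-z_A|\le20\ell_j\}.$$

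Call the $k$-th child of a level-$i$ call *late* if $k\ge30$. If $A$ is that child or one of its descendants, then $\mathcal N(A)\subset\Omega$. Moreover, each $u\in\mathcal N(A)$ satisfies

$$g(u)-g(v_1)\ge(k-21-0.13k-0.2)\,\ell_{i-1}>4\ell_{i-1}.$$

So these points are among those counted in (G1).

In a call with children, (G1) also counts all points with $f>z+14\ell_i$. For $i\ge2$, their weight is negligible compared with $Z(E)\asymp\ell_{i-1}/p$. Split the other points by the least $k\ge i$ with $|f(u)-z|\le14\ell_k$. It follows that each nonempty domain $E$ has some $k\in[i,m]$ with

$$|\{u\in E:|f(u)-z|\le14\ell_k\}|\gtrsim\ell_k^2Z(E)\gtrsim\ell_k^2\ell_i/p.\tag{9}$$

**Dense families.** A family of level-$j$ calls is *dense* if it has at least $K^{m-j-1/2}/\mathrm{polylog}(n)$ members. Let $i>j$. By averaging, there is then a dense family of level-$i$ calls, each with at least $K^{i-j-1/2}/\mathrm{polylog}(n)$ descendants in the given family. All but at most $29K^{i-j-1}$ of these descendants lie in late children.

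**Lemma C.2.** Let $j$ exceed a large absolute constant, with $6j\le m$, and put $R=\ell_j$. Suppose a dense family $\mathcal G$ of level $j-1$ has $|\mathcal N(A)|\ge V=R^\nu$ for all its members, where $\nu\ge0$. Then $\nu\le8+O(1/j)$. Moreover, the same hypothesis holds for some $j'\in(j,6j]$ and some $\nu'\ge\nu+0.09-O(1/j)$.

*Proof.* A dense family of level-$j$ calls have a late child in $\mathcal G$. For each of them, (G1) on $\Omega$ gives $1/p\gtrsim V$. By (9), there are a dense subfamily $\mathcal G_1$ and a level $k_1\ge j$ such that each call in $\mathcal G_1$ has

$$|\{u\in\Omega:|f(u)-z|\le14\ell_{k_1}\}|\gtrsim\ell_{k_1}^2RV.\tag{10}$$

Since $|\Omega|\lesssim R^{11}$, we get $V\lesssim R^8$. Put $i=\lceil4j/3\rceil$, so that $8i+3\le11j$. Below we omit errors of order $1/j$ in exponents.

*Case 1: $k_1\le i$.* The level-$k_1$ calls that contain members of $\mathcal G_1$ form a dense family, and they have $|\mathcal N|\gtrsim\ell_{k_1}^2RV$. With $j'=k_1+1$, this gives $\nu'\ge2+\frac34(\nu+1)\ge\nu+\frac34$.

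*Case 2: $k_1>i$.* Take a dense family $\mathcal H$ of level-$i$ calls, each with $\gtrsim\ell_i/R$ members of $\mathcal G_1$ in its late children. For $B\in\mathcal H$, choose one child $A\in\mathcal G$ of each such member, and let $U(B)$ be the union of the sets $\mathcal N(A)$. Successive level-$j$ calls start at values at least $R$ apart, so these sets have bounded overlap. Hence $|U(B)|\gtrsim VR^{1/3}$.

The ball $\Omega$ of each such member lies in a $j$-block. By (10) and $k_1>i$, that block has weight $\gtrsim RV$ in the call $B$. Its weight is no smaller in earlier level-$i$ calls, because they start lower. So there is a single $\zeta\gtrsim RV$ such that $U(B)\subset\Omega_{j,\zeta}$, both in $B$ and in every earlier level-$i$ call that starts within $\varrho_i$ of $v_B$. From now on, $p$ is the rate of this domain.

Group the calls of $\mathcal H$ by the grid cube of side $\varrho_i$ in which they start. We claim that in a group of size $\mu$, a constant fraction of the calls satisfy

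$$1/p\gtrsim\mu VR^{1/3}.\tag{11}$$

For $\mu\le100$, this is (G1). Otherwise let $B$ be the last call of the group, and put $y=\lfloor z_B-\ell_i\rfloor$. All of $U(B)$ has $f\ge y$. A call that samples a point with $f\ge y$ ends at a value of at least $y-11\ell_i$. Calls in the first half of the group end at values of at most $z_B-48\ell_i$. So neither they nor any earlier level-$i$ calls sample such a point. By (G2), $\sum p\,|U(B)|=O(\log n)$ over the first half, and Markov's inequality gives (11).

Apply (9) to these calls, and keep a dense subfamily with a common $k$. If the domain consists of $M$ blocks, it has $\lesssim MR^{11}$ points. Its weight is $\gtrsim M\zeta$, because blocks have bounded overlap. Thus (9) forces $\ell_k^2\lesssim R^{10}/V$.

There is a dense family of level-$k$ calls, each containing $\gtrsim\ell_k/\ell_i$ of the retained calls. Within one of them, choose one retained call from each group that occurs. The chosen domains have bounded overlap, and the sizes $\mu$ of their groups sum to $\gtrsim\ell_k/\ell_i$. Adding (9) over the chosen calls and using (11) gives

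$$|\mathcal N|\gtrsim\ell_k^3VR^{1/3}.$$

Take $j'=k+1$ and put $u=10-\nu$. Since $\ell_k\lesssim R^{u/2}$, we have $j'\le6j$ and

$$\nu'-\nu\ge3+\frac{2(\nu+1/3)}{u}-\nu=u+\frac{62}{3u}-9\ge2\sqrt{62/3}-9>0.09.\qquad∎$$

To finish, fix a large absolute constant $j_0$ and take $m=6^{102}j_0$. Suppose there are at least $n/\sqrt K$ calls of level 0. Then the calls of level $j_0-1$ form a dense family, and they satisfy the hypothesis of Lemma C.2 with $\nu=0$. One hundred applications of the lemma give $\nu\ge8.5$. This contradicts the bound $\nu\le8+O(1/j_0)$. ∎
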